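# Exact worst-case ratios of integer programming models for the two-dimensional two-staged knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the optimum of the two-dimensional two-staged knapsack problem with the linear programming (LP) bounds of four models: the staged pattern model, the strip packing model, the modified level packing model and the original level packing model. Kang, Kim, Joung and Lee determined the worst-case ratios among the first three bounds. We determine the ratio for all ten pairs of the five values, for arbitrary instances and for instances whose items are at most $1/\sigma$ as wide as the plate, where $\sigma$ is a positive integer. For arbitrary instances, the four integrality gaps are $2,2,4,4$. We also prove two sharp additive bounds for the original level packing model. If, in addition, the items are at most $1/\tau$ as high as the plate for an integer $\tau\ge2$, we determine five of the ratios exactly, and the integrality gaps of both level packing models within a factor $\tau^2/(\tau^2-1)$.

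**Keywords** Two-dimensional two-staged knapsack problem · Level packing model · Strip packing model · Staged pattern model · LP-relaxation · Integrality gap

## 1 Introduction

In the two-dimensional two-staged knapsack problem (2DK), rectangular items with given profits and demands are cut, without rotation, from a plate of width $W$ and height $H$. Horizontal guillotine cuts divide the plate into *strips*, or *levels*, and vertical cuts divide the strips into items. Trimming is allowed. The aim is to maximize the total profit, and we denote the optimum by $z^*$.

Pattern formulations of two-staged cutting go back to Gilmore and Gomory [4]. For the 2DK, Lodi and Monaci [6] introduced the level packing model (LM) and compared it computationally with the strip packing model (PM). Kang et al. [5] added valid inequalities to LM to obtain the modified level packing model (ML), and adapted the staged pattern model (SM) from Mrad et al. [7]. With $z^{\rm X}$ denoting the LP bound of model X, their main theorem states that

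$$z^*\le z^{\rm SM}\le z^{\rm PM}\le z^{\rm ML}\le 2z^{\rm PM}\le 4z^{\rm SM}. \tag{1}$$

This theorem does not bound any relaxation from above in terms of $z^*$, and it gives no upper bound for the original model LM. Its constants also ignore the item sizes, although the ratios observed in [5] are close to 1.

Some results on related problems bear on these questions. Caprara and Monaci [2] showed that the 0–1 knapsack relaxation with areas as weights is within a factor 3 of the two-dimensional knapsack optimum. Their argument uses shelf packings, and we regard the resulting factor 4 for the fractional area bound as implicit in their work. Coffman et al. [3] analyzed the first-fit decreasing-height rule, including its behavior on narrow rectangles. Amanatidis et al. [1] bounded the integrality gap of budgeted maximum coverage by $2e/(e-1)$, which implies $z^{\rm PM}\le \frac{2e}{e-1}z^*$.

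For positive integers $\sigma,\tau$, let $\mathcal I(\sigma,\tau)$ be the class of instances in which every item has width at most $W/\sigma$ and height at most $H/\tau$. Every instance belongs to $\mathcal I(1,1)$. Our contributions are as follows.

- We extend (1) to the original level packing model and tie it to the integer optimum. Every instance satisfies
$$z^{\rm ML}\le z^{\rm LM}\le\min\{z^{\rm ML}+z^*,\ z^{\rm PM}+2z^*\},\qquad z^{\rm PM}\le 2z^*.$$
Together with (1), these bounds imply every valid homogeneous linear inequality between $z^{\rm PM}$ and any two of the other four values.
- On $\mathcal I(\sigma,\tau)$, we replace the two factors 2 in (1) by $1+1/\sigma$ and $1+1/\tau$. We also show that $z^{\rm LM}\le(1+1/\tau)z^{\rm ML}$ and $z^{\rm LM}\le(1+1/\sigma+1/\tau)z^{\rm PM}$. All four constants are optimal.
- We determine all ten worst-case ratios on $\mathcal I(\sigma,1)$ for every $\sigma$. For $\tau\ge2$, we show that the integrality gaps of ML and LM on $\mathcal I(\sigma,\tau)$ lie between $(1+\frac1\sigma)(1+\frac1\tau)$ and $(1+\frac1\sigma)(1+\frac1{\tau-1})$.

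Section 2 recalls the models. Section 3 proves the inequalities and then gives the tight examples. Section 4 concludes, and Appendix A contains an auxiliary bound.

## 2 Integer programming models for the 2DK

An instance has $m$ item types. Type $i$ has height $\hat h_i\le H$, width $\hat w_i\le W$, profit $\hat p_i$ and demand $d_i$. All data are positive integers, and $\hat h_1\ge\dots\ge\hat h_m$. Replacing type $i$ by $d_i$ copies gives a set $N=\{1,\dots,n\}$ of items with data $h_j,w_j,p_j$, where $h_1\ge\dots\ge h_n$.

For $S\subseteq N$, let $w(S)$ and $p(S)$ be its total width and profit, and let $h(S)$ be its largest height. We state only the LP-relaxations, and all variables are nonnegative.

### 2.1 Level packing models

For $k\le j$, the variable $x_{jk}$ assigns item $j$ to the level defined by item $k$. The relaxation of LM maximizes $\sum_{k\le j}p_jx_{jk}$ subject to

$$\sum_{k\le j}x_{jk}\le1\qquad(j\in N), \tag{2}$$

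$$\sum_{j\ge k}w_jx_{jk}\le Wx_{kk}\qquad(k\in N), \tag{3}$$

$$\sum_k h_kx_{kk}\le H. \tag{4}$$

The relaxation of ML has the additional constraints

$$x_{jk}\le x_{kk}\qquad(k<j). \tag{5}$$

Thus $z^{\rm ML}\le z^{\rm LM}$.

### 2.2 Pattern-based models

A *width pattern* is a nonzero $a\in\mathbb Z_+^m$ with $a\le d$ and $\sum_i\hat w_ia_i\le W$. Let $Q_i$ be the set of width patterns whose first nonzero entry has index $i$. The relaxation of PM maximizes $\sum_a\sum_i\hat p_ia_ix_a$ subject to

$$\sum_a a_ix_a\le d_i\quad(i=1,\dots,m),\qquad \sum_i\hat h_i\sum_{a\in Q_i}x_a\le H. \tag{6}$$

A *height pattern* is a nonzero $b\in\mathbb Z_+^m$ with $\sum_i\hat h_ib_i\le H$. The relaxation of SM replaces the last constraint of (6) by

$$\sum_{a\in Q_i}x_a\le\sum_b b_iy_b\quad(i=1,\dots,m),\qquad\sum_b y_b\le1. \tag{7}$$

We call a nonempty set $S\subseteq N$ with $w(S)\le W$ a *strip*. By [5, Proposition 3], expanding the demands does not change the bound of PM. That is,

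$$z^{\rm PM}=\max\Big\{\sum_Sp(S)x_S:\ \sum_{S\ni j}x_S\le1\ (j\in N),\ \ \sum_Sh(S)x_S\le H\Big\}, \tag{8}$$

where $S$ ranges over the strips. From [5] we use only (8) and the inequalities $z^*\le z^{\rm SM}\le z^{\rm PM}\le z^{\rm ML}$.

## 3 Comparison of integer programming models

Fix an instance in $\mathcal I(\sigma,\tau)$. Until the examples, we rescale so that $W=H=1$. Let $\alpha(A)=\sum_{j\in A}w_jh_j$, and define the fractional area bound

$$z^{\rm A}=\max\Big\{\sum_jp_jt_j:\ \sum_jw_jh_jt_j\le1,\ t\in[0,1]^n\Big\}.$$

We begin with two elementary facts, for which we claim no novelty.

**Proposition 1** *We have $z^{\rm LM}\le z^{\rm A}$. Moreover, there are $A\subseteq B\subseteq N$ with $|B\setminus A|\le1$ and $\theta\in[0,1]$ such that*

$$z^{\rm A}=(1-\theta)p(A)+\theta p(B),\qquad(1-\theta)\alpha(A)+\theta\alpha(B)\le1. \tag{9}$$

*Proof* Let $x$ be feasible for LM and put $t_j=\sum_kx_{jk}\le 1$. By (3) and (4),

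$$\sum_jw_jh_jt_j\le\sum_kh_k\sum_{j\ge k}w_jx_{jk}\le\sum_kh_kx_{kk}\le1.$$

The second claim holds because a continuous knapsack problem has an optimal solution with at most one fractional component. □

**Proposition 2** *Let $t\in[0,1]^n$ satisfy $\sum_jw_jt_j\le1$. There is a random set $X\subseteq N$ such that $w(X)\le1$ always, and $\Pr(j\in X)=\frac{\sigma}{\sigma+1}t_j$ for every $j$.*

*Proof* The convex hull of the incidence vectors of the sets of width at most 1 is down-closed. By separation, it suffices to find, for each $q\in\mathbb R_+^n$, such a set $X$ with $q(X)\ge\frac{\sigma}{\sigma+1}\sum_jq_jt_j$.

Sort the items by nonincreasing $q_j/w_j$, and let $I$ be the longest prefix with $w(I)\le1$. If $I=N$, take $X=I$. Otherwise, let $e$ be the next item. The greedy solution of the continuous knapsack problem gives

$$\sum_jq_jt_j\le\min\{q(I)/w(I),\ q(I\cup\{e\})\}.$$

Hence $X=I$ works if $w(I)\ge\sigma/(\sigma+1)$.

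In the remaining case, put $\delta=w(I)+w_e-1$. Then

$$0<\delta<\frac1{\sigma(\sigma+1)},\qquad w(I)\ge\frac{\sigma-1}{\sigma}+\delta.$$

An inclusion-minimal set of width at least $\delta$ is a single item or has width less than $2\delta$. In both cases its width is at most $1/\sigma$. We can therefore extract $\sigma$ disjoint such sets from $I$.

Together with $\{e\}$, they form $\sigma+1$ disjoint subsets of $I\cup\{e\}$, each of width at least $\delta$. Deleting the one of least $q$-value from $I\cup\{e\}$ gives the required $X$. □

We first sharpen the two factors in (1).

**Proposition 3**

*(a) $z^{\rm PM}\le(1+1/\tau)z^{\rm SM}$.*

*(b) For every $x$ feasible for ML, there are strip weights $x_S\ge0$ with*

$$\sum_{S\ni j}x_S=\sum_kx_{jk}\quad(j\in N),\qquad\sum_Sh(S)x_S\le1+1/\sigma.$$

*In particular, $z^{\rm ML}\le(1+1/\sigma)z^{\rm PM}$.*

*Proof* (a) Let $x$ satisfy (6), and put $c_i=\lfloor1/\hat h_i\rfloor\ge\tau$. Since $1/\hat h_i<c_i+1$, we have $1/c_i\le(1+1/\tau)\hat h_i$. Give weight $\sum_{a\in Q_i}x_a/c_i$ to the height pattern consisting of $c_i$ copies of type $i$. The first constraints of (7) then hold, and $\sum_by_b\le1+1/\tau$. Dividing $(x,y)$ by $1+1/\tau$ gives a feasible solution of SM.

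(b) A level with $x_{kk}=0$ is empty. If $x_{kk}>0$, then (3) and (5) allow us to apply Proposition 2 to the vector with entries $x_{jk}/x_{kk}$ for $j\ge k$ and zero otherwise. Let $X_k$ be the resulting random set. Its items have height at most $h_k$. Put

$$x_S=(1+1/\sigma)\sum_kx_{kk}\Pr(X_k=S).$$

The equations follow from Proposition 2, and the height bound follows from (4). Dividing by $1+1/\sigma$ gives a feasible solution of (8). □

The next proposition shows that, once one strip has been set aside, ML needs no more height than the area of the items.

**Proposition 4** *For every $A\subseteq N$, there are a set $J\subseteq A$ with $w(J)\le1$ and a vector $x\ge0$ satisfying (3) and (5) such that*

$$\sum_kx_{jk}=\begin{cases}1,&j\in A\setminus J,\\0,&\text{otherwise,}\end{cases}\qquad\sum_kh_kx_{kk}\le\alpha(A).$$

*Proof* Start with $J=\emptyset$ and $x=0$, and process the items of $A$ in increasing order of index. At any time, let

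$$r_k=x_{kk}-\sum_{i\ge k}w_ix_{ik}$$

be the unused width of level $k$. Call the level *open* if $r_k>0$. We maintain $r_k\ge0$ for all $k$, and

$$\sum_{k\text{ open}}x_{kk}\le1. \tag{10}$$

Consider the next item $j$. If $w(J)+w_j\le1$, add $j$ to $J$. Otherwise, set

$$x_{jk}=\min\{x_{kk},\,r_k/w_j\}\quad\text{for each open }k<j,\qquad x_{jj}=1-\sum_{k<j}x_{jk}.$$

By (10), $x_{jj}\ge0$. Constraints (3) and (5) are preserved. Every old level that stays open has $x_{jk}=x_{kk}$. Hence the left side of (10) is now at most $\sum_{k<j}x_{jk}+x_{jj}=1$, and the invariant is preserved too.

The defining item $k$ of an open level did not fit into $J$, and $J$ only grows. Thus $1-w_k<w(J)$ and

$$r_k\le(1-w_k)x_{kk}\le w(J)x_{kk}.$$

By (10), $\sum_kr_k\le w(J)$ at all times. Apply this after the items of $A_j=A\cap\{1,\dots,j\}$ have been processed. With the current values of $J$ and $r_k$, we obtain

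$$\sum_{k\le j}x_{kk}=w(A_j\setminus J)+\sum_kr_k\le w(A_j).$$

The variables $x_{kk}$ with $k\le j$ do not change later. Multiply by $h_j-h_{j+1}\ge0$, where $h_{n+1}=0$, and sum over $j\in N$. This gives $\sum_kh_kx_{kk}\le\alpha(A)$. □

**Proposition 5** *We have*

$$z^{\rm A}\le z^{\rm ML}+z^*,\qquad z^{\rm A}\le\Big(1+\frac1\tau\Big)z^{\rm ML},\qquad z^{\rm A}\le\Big(1+\frac1\sigma+\frac1\tau\Big)z^{\rm PM}.$$

*Proof* Apply Proposition 4 to the sets $A$ and $B$ of (9), obtaining $(J_A,x^A)$ and $(J_B,x^B)$. Then $\bar x=(1-\theta)x^A+\theta x^B$ is feasible for ML, and

$$z^{\rm A}=\sum_{k\le j}p_j\bar x_{jk}+(1-\theta)p(J_A)+\theta p(J_B). \tag{11}$$

Each of $J_A$ and $J_B$ is a feasible solution of the 2DK. This proves the first inequality.

For the second, add $J_A$ to $x^A$ as an integral level defined by its first item, and do the same for $J_B$ and $x^B$. Empty sets are ignored. The convex combination now has value $z^{\rm A}$, satisfies (2), (3) and (5), and uses height at most $1+1/\tau$. Divide it by $1+1/\tau$.

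For the third, convert $\bar x$ into strip weights by Proposition 3(b). Add $J_A$ and $J_B$ with weights $1-\theta$ and $\theta$. Each item is used at most once in total, the value is $z^{\rm A}$ by (11), and the height is at most $1+1/\sigma+1/\tau$. Dividing by this number gives a feasible solution of (8). □

The factor in the third inequality has the same form as the bound of Coffman et al. [3] for narrow rectangles. We use their first-fit decreasing-height rule to prove a second additive bound.

**Proposition 6** $z^{\rm A}\le z^{\rm PM}+2z^*$.

*Proof* We first show that every $D\subseteq N$ can be partitioned into two feasible solutions of the 2DK and a family $\mathcal R(D)$ of strips with

$$\sum_{S\in\mathcal R(D)}h(S)\le\max\{0,\,2\alpha(D)-1\}. \tag{12}$$

Process $D$ in increasing order of index. Put each item into the first strip in which it fits, and start a new strip if there is none. Let $S_1,\dots,S_K$ be the resulting strips, with heights $\eta_1\ge\dots\ge\eta_K$. The claim is clear if $K\le2$, so suppose that $K\ge3$.

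For $0<u\le\eta_2$, let $K(u)\ge2$ be the number of strips of height at least $u$. Exactly these strips exist when all items of height at least $u$ have been processed. At that time any two of them have combined width greater than 1, since the first item of the later strip did not fit into the earlier one. The items of height at least $u$ therefore have total width greater than $K(u)/2$. Integrating over $u$ gives

$$\eta_2+\sum_{k\ge2}\eta_k=\int_0^{\eta_2}K(u)\,du\le2\alpha(D). \tag{13}$$

Take $S_1$ as the first solution. Take $S_2,\dots,S_\ell$ as the second, with $\ell$ maximal subject to $\eta_2+\dots+\eta_\ell\le1$. Let $\mathcal R(D)$ consist of the remaining strips. If it is nonempty, then

$$\eta_2+\dots+\eta_\ell>1-\eta_{\ell+1}\ge1-\eta_2.$$

Subtracting this from (13) proves (12).

Now take $A,B,\theta$ from (9). If $\alpha(A)\le1/2$, then $\mathcal R(A)$ is empty and $p(A)\le2z^*$. Since $B$ has at most one more item, $z^{\rm A}\le p(B)\le3z^*\le z^{\rm PM}+2z^*$.

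If $\alpha(A)>1/2$, give weight $1-\theta$ to each strip of $\mathcal R(A)$, and add weight $\theta$ to each strip of $\mathcal R(B)$. Each item is used at most once in total. By (9) and (12), the height is at most

$$(1-\theta)(2\alpha(A)-1)+\theta(2\alpha(B)-1)\le1.$$

These weights are feasible for (8), and their value is at least $z^{\rm A}-2z^*$. □

We next bound the area relaxation by $z^*$ alone. The division into unit slots follows an idea of Shmoys and Tardos [8]. Put $\gamma_1=2$ and $\gamma_\tau=\tau/(\tau-1)$ for $\tau\ge2$.

**Proposition 7** $z^{\rm A}\le(1+1/\sigma)\gamma_\tau z^*$.

*Proof* Let $t\in[0,1]^n$ have area $\rho=\sum_jw_jh_jt_j$. Starting at 0, place consecutive intervals of lengths $w_1t_1,\dots,w_nt_n$ on the real line. Call $[i-1,i]$ *slot* $i$, and let $w_jt^i_j$ be the length of the part of interval $j$ in that slot. For each nonempty slot, let $H_i$ be the largest $h_j$ with $t^i_j>0$.

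For $i\ge2$, slot $i-1$ is full and all its items have height at least $H_i$. Hence

$$H_1\le1/\tau,\qquad\sum_{i\ge2}H_i\le\rho. \tag{14}$$

Apply Proposition 2 to each $t^i$, obtaining a random set $X_i$ whose items have height at most $H_i$. We couple these sets so that they are disjoint.

An item has positive length in at most two slots, which are consecutive, and two consecutive slots share at most one item. Suppose that slots $i$ and $i+1$ share item $j$. Put $\pi=\Pr(j\in X_i)$ and $\pi'=\Pr(j\in X_{i+1})$, so that $\pi+\pi'\le\sigma/(\sigma+1)<1$. After $X_i$ has been drawn, decide whether $j\in X_{i+1}$ as follows:

- If $j\in X_i$, exclude $j$.
- If $j\notin X_i$, include $j$ with probability $\pi'/(1-\pi)$.

Then draw $X_{i+1}$ from its distribution conditioned on this decision. If the two slots share no item, draw $X_{i+1}$ independently. Each $X_i$ keeps its distribution, and the sets are disjoint. Their expected total profit is $\frac{\sigma}{\sigma+1}\sum_jp_jt_j$.

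If $\tau=1$, let $t$ be optimal for the area bound. By (14), $X_1$ and the family of all other $X_i$ are two feasible solutions. Thus $\frac{\sigma}{\sigma+1}z^{\rm A}\le2z^*$.

If $\tau\ge2$, let $t$ be an optimal solution multiplied by $1-1/\tau$. By (14), all the $X_i$ fit on one plate. Thus $\frac{\sigma}{\sigma+1}(1-1/\tau)z^{\rm A}\le z^*$. □

The last ingredient concerns the pattern-based models.

**Proposition 8** $z^{\rm PM}\le2z^*$.

*Proof* Apply Proposition 11 of Appendix A to the family of all strips, with $c_S=h(S)$ and $C=\beta=1$. If $x$ is feasible for (8), its objective value equals $F(x)$. Any family of strips of total height at most 1 becomes a feasible solution of the 2DK when repeated items are deleted. Hence $Z\le z^*$, and the result follows. □

Propositions 1, 3 and 5–8 give the main theorem.

**Theorem 9** *Every instance satisfies*

$$z^*\le z^{\rm SM}\le z^{\rm PM}\le z^{\rm ML}\le z^{\rm LM}\le\min\{z^{\rm ML}+z^*,\ z^{\rm PM}+2z^*\},\qquad z^{\rm PM}\le2z^*.$$

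*Every instance in $\mathcal I(\sigma,\tau)$ also satisfies*

$$z^{\rm ML}\le\Big(1+\frac1\sigma\Big)z^{\rm PM}\le\Big(1+\frac1\sigma\Big)\Big(1+\frac1\tau\Big)z^{\rm SM}$$

*and*

$$z^{\rm LM}\le\min\Big\{\Big(1+\frac1\tau\Big)z^{\rm ML},\ \Big(1+\frac1\sigma+\frac1\tau\Big)z^{\rm PM},\ \Big(1+\frac1\sigma\Big)\gamma_\tau z^*\Big\}.$$

We now give tight examples. In all of them, $T$ is a large integer and every profit is 1. Unless stated otherwise, each item is a separate type with unit demand. Limits refer to $T\to\infty$, and we write

$$\mathbf z=(z^*,z^{\rm SM},z^{\rm PM},z^{\rm ML},z^{\rm LM}).$$

**Example 1** Let $W=(\sigma+1)T$ and $H=(\tau+1)T$, and take $(\sigma+1)(\tau+1)$ squares of side $T+1$. This instance belongs to $\mathcal I(\sigma,\tau)$. A strip holds at most $\sigma$ items, and a height pattern holds at most $\tau$ strips. Therefore

$$z^*=z^{\rm SM}=\sigma\tau,\qquad z^{\rm PM}\le\sigma(\tau+1).$$

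Divide the items into $\tau+1$ groups of $\sigma+1$ consecutive items. For the first item $k$ and every other item $j$ of a group, put

$$x_{kk}=\frac{T}{T+1},\qquad x_{jk}=\frac{\sigma T-1}{\sigma(T+1)}\,x_{kk}.$$

This solution is feasible for ML, and its value tends to the total profit. Together with Proposition 3(b), this yields

$$\mathbf z\to\big(\sigma\tau,\ \sigma\tau,\ \sigma(\tau+1),\ (\sigma+1)(\tau+1),\ (\sigma+1)(\tau+1)\big).$$

For $\sigma=\tau=1$, the instance is Example 3 of [5]. The fractional solution printed there must be reduced as above to satisfy (3), which does not affect its limit.

**Example 2** Let $W=\sigma(\sigma+1)T^2$ and $H=\tau T$. Take $\sigma T$ *tall* items of height $T$ and width 1. Take also $(\sigma+1)\tau T$ *flat* items of height 1 and width $\omega$, where

$$\text{(a) }\ \omega=(\sigma+1)T^2\qquad\text{or}\qquad\text{(b) }\ \omega=\sigma T^2+1.$$

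Both instances belong to $\mathcal I(\sigma,\tau)$. In both, the largest number of flat items in a strip is $\sigma$, and every strip has profit at most $\sigma(T+1)/T$ per unit of height. Hence

$$\sigma\tau T\le z^*\le z^{\rm PM}\le\sigma\tau(T+1).$$

In LM, put $x_{11}=1/T$ and $x_{j1}=1$ for every other tall item $j$. This satisfies (3) and uses height 1. Next form $\tau T-1$ groups of $\sigma+1$ consecutive flat items. In each group, put $x_{kk}=1$ for the first item and $x_{jk}=(W-\omega)/(\sigma\omega)\le1$ for the others. The resulting solution is feasible, so

$$z^{\rm LM}\ge\sigma T-1+(\tau T-1)W/\omega.$$

In case (a), $W/\omega=\sigma$. By (3) and (5), a level of ML defined by a tall item $k$ has profit at most $(\sigma T+\sigma)x_{kk}$. A level defined by a flat item has profit at most $\sigma x_{kk}$. Thus $z^{\rm ML}\le\sigma\tau(T+1)$, and Theorem 9 gives

$$z^{\rm LM}/z^{\rm ML}\to1+1/\tau.$$

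In case (b), $W/\omega\to\sigma+1$, and therefore

$$z^{\rm LM}/z^{\rm PM}\to1+1/\sigma+1/\tau.$$

For $\sigma=\tau=1$, the limit of $\mathbf z/T$ is $(1,1,1,1,2)$ in case (a) and $(1,1,1,2,3)$ in case (b). The fourth entry in case (b) follows from $z^{\rm LM}-z^*\le z^{\rm ML}\le2z^{\rm PM}$.

**Example 3** Let $W=\sigma$ and $H=T$. Take two types of width 1 and demand $\sigma$, with heights $T$ and 1. This instance belongs to $\mathcal I(\sigma,1)$ and has $z^*=\sigma$. The solution

$$x_{(\sigma,0)}=y_{(1,0)}=1-1/T,\qquad x_{(0,\sigma)}=1,\qquad y_{(0,T)}=1/T$$

is feasible for SM and has value $\sigma(2-1/T)$. Since the total profit is $2\sigma$, we get $\mathbf z/\sigma\to(1,2,2,2,2)$.

**Example 4** Let $W=1$ and $H=2T$, and take two items of width 1 and height $T+1$. Then $z^*=z^{\rm SM}=1$ and $z^{\rm PM}=2T/(T+1)$. Hence $\mathbf z\to(1,1,2,2,2)$.

**Theorem 10**

*(a) On $\mathcal I(\sigma,1)$, the supremum of the ratio of each row value to each column value is as follows. The case $\sigma=1$ is the class of all instances.*

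| | $z^*$ | $z^{\rm SM}$ | $z^{\rm PM}$ | $z^{\rm ML}$ |
|---|---|---|---|---|
| $z^{\rm SM}$ | $2$ | | | |
| $z^{\rm PM}$ | $2$ | $2$ | | |
| $z^{\rm ML}$ | $2+2/\sigma$ | $2+2/\sigma$ | $1+1/\sigma$ | |
| $z^{\rm LM}$ | $2+2/\sigma$ | $2+2/\sigma$ | $2+1/\sigma$ | $2$ |

*(b) On $\mathcal I(\sigma,\tau)$,*

$$\sup\frac{z^{\rm PM}}{z^{\rm SM}}=\sup\frac{z^{\rm LM}}{z^{\rm ML}}=1+\frac1\tau,\qquad\sup\frac{z^{\rm ML}}{z^{\rm PM}}=1+\frac1\sigma,$$

$$\sup\frac{z^{\rm ML}}{z^{\rm SM}}=\Big(1+\frac1\sigma\Big)\Big(1+\frac1\tau\Big),\qquad\sup\frac{z^{\rm LM}}{z^{\rm PM}}=1+\frac1\sigma+\frac1\tau.$$

*The suprema of $z^{\rm ML}/z^*$ and $z^{\rm LM}/z^*$ lie between $(1+1/\sigma)(1+1/\tau)$ and $(1+1/\sigma)\gamma_\tau$.*

*(c) Suppose that a homogeneous linear inequality holds for all instances and involves only $z^{\rm PM}$ and at most two other entries of $\mathbf z$. Then it is implied by Theorem 9 with $\sigma=\tau=1$.*

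*Proof* The upper bounds in (a) and (b) follow from Theorem 9. Example 3 gives the lower bounds for $z^{\rm SM}/z^*$ and $z^{\rm PM}/z^*$. Example 2 gives those for $z^{\rm LM}/z^{\rm ML}$ and $z^{\rm LM}/z^{\rm PM}$. Example 1 gives all the others.

For (c), an instance with one item and Examples 1–4 show that the following vectors are limits of positive multiples of $\mathbf z$:

$$\begin{gathered}(1,1,1,1,1),\quad(1,1,2,4,4),\quad(1,1,1,1,2),\\(1,1,1,2,3),\quad(1,2,2,2,2),\quad(1,1,2,2,2).\end{gathered}$$

A valid homogeneous inequality holds at all six. Let $\zeta$ denote either $z^*$ or $z^{\rm SM}$. There are six triples containing $z^{\rm PM}$. After a triple is scaled to $(1,u,v)$, Theorem 9 confines it to the following polygon.

| Triple | Polygon | Vertices $(u,v)$ |
|---|---|---|
| $(z^*,z^{\rm SM},z^{\rm PM})$ | $1\le u\le v\le2$ | $(1,1),(1,2),(2,2)$ |
| $(\zeta,z^{\rm PM},z^{\rm ML})$ | $1\le u\le2,\ u\le v\le2u$ | $(1,1),(1,2),(2,2),(2,4)$ |
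| $(\zeta,z^{\rm PM},z^{\rm LM})$ | $1\le u\le2,\ u\le v\le u+2$ | $(1,1),(1,3),(2,2),(2,4)$ |
| $(z^{\rm PM},z^{\rm ML},z^{\rm LM})$ | $1\le u\le2,\ u\le v\le u+1$ | $(1,1),(1,2),(2,2),(2,3)$ |

Every vertex is a scaled projection of one of the six vectors. A valid inequality therefore holds at all vertices, and hence on the whole polygon. □

## 4 Conclusion

We have determined the worst-case ratio for every pair among the 2DK optimum and four LP bounds, for arbitrary items and for items of width at most $W/\sigma$. On arbitrary instances, the inequalities (5) can halve the level packing bound, but they never reduce it by more than $z^*$ and do not improve its integrality gap. Likewise, height patterns can halve the strip packing bound without improving its integrality gap. When the items become small in both directions, the ratios of all four bounds to $z^*$ tend to 1.

Two questions remain open. For $\tau\ge2$, we have not determined the exact integrality gaps on $\mathcal I(\sigma,\tau)$, or the exact ratio of $z^{\rm LM}$ to $z^{\rm SM}$. Also, Theorem 10(c) does not describe all valid inequalities among the five values. For example, we do not know whether $2z^{\rm LM}\le z^{\rm ML}+4z^*$ always holds.

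## Appendix A: A bound for budgeted coverage

The induction below follows the choices of the Greedy+Max algorithm of Yaroslavtsev et al. [9]. They compare that algorithm with the integer optimum, whereas Proposition 8 requires a comparison with fractional solutions.

**Proposition 11** *Let $\mathcal F$ be a finite family of subsets of $N$ with costs $0<c_S\le C$, and let the profits be nonnegative. Let $Z$ be the largest profit of the union of a subfamily of total cost at most $C$. If $x\ge0$ and $\sum_Sc_Sx_S\le\beta C$, then*

$$F(x):=\sum_jp_j\min\Big\{1,\sum_{S\ni j}x_S\Big\}\le(\beta+\max\{1,\beta\})Z.$$

*Proof* We use induction on $|\mathcal F|$. If $Z=0$, which includes the case of the empty family, then $F(x)=0$. Otherwise, scale so that $C=Z=1$. Then $p(S)\le1$ for every $S\in\mathcal F$.

Choose $E\in\mathcal F$ maximizing $p(E)/c_E$, and put $a=c_E$ and $v=p(E)\le1$. If $a\ge1/2$, then

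$$F(x)\le\sum_Sp(S)x_S\le\beta v/a\le2\beta.$$

Assume therefore that $a<1/2$. Call $S$ *large* if $c_S>1-a$, and *small* otherwise. Put

$$\xi=\sum_{S\text{ large}}x_S,\qquad b=\sum_{S\text{ small}}c_Sx_S.$$

Let $f$ be the value of $F$ at the restriction of $x$ to the small sets. Then

$$b+(1-a)\xi\le\beta,\qquad F(x)\le\xi+f. \tag{15}$$

The choice of $E$ gives

$$f\le vb/a. \tag{16}$$

Now set the profits of the elements of $E$ to zero, keep only the small sets other than $E$, and reduce the capacity to $1-a$. The optimum of this instance is at most $1-v$, because $E$ can be added to any of its solutions. By induction,

$$f\le v+(1-v)\frac{b+\max\{1-a,b\}}{1-a}. \tag{17}$$

Adding $a$ times (16) to $1-a$ times (17) gives

$$f\le b+\max\{1-a,b\}. \tag{18}$$

We combine (15) with these bounds in three cases.

- If $b\ge1-a$, then (18) gives $F(x)\le\xi+2b\le2(1-a)\xi+2b\le2\beta$.
- If $b\le a\xi$, then (16) gives
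$$F(x)\le\xi+2b+(1-2a)\frac ba\le2(1-a)\xi+2b\le2\beta.$$
- If $a\xi<b<1-a$, then $\xi<\beta$ by (15). Hence (18) gives
$$F(x)\le\xi+b+1-a\le\beta+a\xi+(1-a)\le\beta+\max\{1,\beta\}.$$

Since $2\beta\le\beta+\max\{1,\beta\}$, the claim holds in every case. □
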